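# Bin width selection in multivariate histograms without moment conditions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a rule for choosing the bin widths of a regular histogram in $\mathbf R^d$. For every density, its expected $L_1$ error is at most $3+\epsilon$ times that of the best bin widths, plus $O(1/\sqrt n)$, plus an explicit tail term. This removes the moment condition and the logarithmic factor from a theorem of Devroye and Lugosi (2004). Their inequality holds whenever $\mathbf E\log^+|X|<\infty$, and for $d\ge64$ no smaller power of the logarithm suffices, whatever the estimate. The same rule is $L_1$-optimal on the class of all densities, with a constant of order $\sqrt d$, and this order cannot be improved. This answers the question left open in their paper.

KEYWORDS AND PHRASES. Multivariate density estimation, histogram, bin width selection, minimum distance estimate, oracle inequality, heavy tails.

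2020 MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

## §1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\mathbf R^d$ with law $\mu$ and density $f$, and let $\mu_n$ be their empirical measure. A vector $h\in(0,\infty)^d$ of bin widths determines the grid $\mathcal P_h$ of cells $\prod_j(k_jh_j,(k_j+1)h_j]$, $k\in\mathbf Z^d$. Write $c_h(x)$ for the cell containing $x$, and $u_B$ for the uniform density on a box $B$. For a probability measure $\nu$ put
$$P_h\nu=\int u_{c_h(x)}\,\nu(dx).$$
The regular histogram is $f_{n,h}=P_h\mu_n$. With $\|g\|=\int|g|$, its risk and the best risk are
$$R_n(h)=\mathbf E\|f_{n,h}-f\|,\qquad R_n=\inf_hR_n(h).$$

Let $|x|=\max_j|x_j|$. For each $\epsilon>0$, Devroye and Lugosi (2004, Theorem 4) select a histogram $\psi_n$, holding out a fraction of the sample, such that
$$\mathbf E\|\psi_n-f\|\le(3+\epsilon)R_n+O\big(\sqrt{\log n/n}\big)\tag{1}$$
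provided that $\mathbf E|X|^p<\infty$ for some $p>0$. They call a rule $L_1$-optimal on a class if it satisfies such a bound asymptotically, with finite constants common to the class. They ask whether the restriction on $f$ can be dropped, as it can for kernel estimates (Devroye and Lugosi, 1996).

Our main result, Theorem 1, provides one rule for which, for every density,
$$\mathbf E\|\psi_n-f\|\le(3+\epsilon)R_n+O\big(n^{-1/2}+\tau_n\big).\tag{2}$$
Here
$$\tau_n=\sum_{j\ge2}\min\Big(p_j,\sqrt{2^jp_j/n}\Big),\qquad p_j=\mathbf P\{2^{j-1}<\log_2|X|\le2^j\}.$$
The rule uses no information about the tails. The additive term in (2) behaves as follows.

| Condition on the tails | Additive term |
|---|---|
| $\mathbf E(\log^+\lvert X\rvert)^\alpha<\infty$ for some $\alpha>1$ | $O(n^{-1/2})$ |
| $\mathbf E\log^+\lvert X\rvert<\infty$ | $o(\sqrt{\log n/n})$ |
| $\mathbf P\{\log\lvert X\rvert>t\}=O(t^{-\alpha})$, $0<\alpha<1$ | $O(n^{-\alpha/(1+\alpha)})$ |

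The first line covers every density allowed in (1). In that case the additive term is $o(R_n)$, unless $f$ is itself a regular histogram.

Theorem 2 shows that the last line is sharp for $d\ge64$, even among estimates that are not histograms. Thus (1) is false without a tail condition, and the critical logarithmic moment is the first. Nevertheless, our rule is $L_1$-optimal for all densities in every dimension, with a leading constant of order $\sqrt d$. Theorem 2 also shows that this order is necessary.

We know of no earlier improvement of (1) for the full family of real bin widths. The combinatorial method was applied to other families of histograms by Berlinet, Biau and Rouvière (2005) and by Sainudiin and Teng (2019). For partition selection in the Hellinger distance, see Baraud and Birgé (2009). Chan, Diakonikolas, Servedio and Sun (2014) and Hao, Jain, Orlitsky and Ravindrakumar (2022) on the line, and Diakonikolas, Li and Schmidt (2018) in $\mathbf R^d$, bound the $L_1$ error by a multiple of the best $k$-piece approximation error plus a term of order at least $\sqrt{k/n}$. These bounds charge all cells equally, and so do not give a comparison with $R_n$ when the cell probabilities are very unequal. The role of the factor 3 in selection from arbitrary finite families is studied by Bousquet, Kane and Moran (2019).

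The main new ingredient is Lemma 6. It says that, on a bounded region, the histograms close to a given one have a covering number that does not depend on the sample size. We apply it around a pilot estimate, separately on each of a sequence of shells. The lower bound rests on the fact that distant cells reflect different digits of the same bin width.

## §2. The penalized combinatorial method

The letter $C$ denotes absolute constants that may change from line to line, and $C_0,C_1,\dots$ are fixed absolute constants. Constants $C_f$ may depend on $f$, $d$ and $\epsilon$, but not on $n$. Lebesgue measure is $\lambda$. For boxes $B=\prod I_j$ and $B'=\prod I_j'$, changing one coordinate at a time gives
$$\|u_B-u_{B'}\|\le2\sum_{j=1}^d\frac{\lambda(I_j\triangle I_j')}{\max(\lambda(I_j),\lambda(I'_j))}.\tag{3}$$

If $x$ is not on a cell boundary of $\mathcal P_h$, then $u_{c_{h'}(x)}\to u_{c_h(x)}$ in $L_1$ as $h'\to h$. By dominated convergence, $R_n(h)$ and $P_h\mu$ are continuous in $h$. We may therefore select among rational widths only. All choices below are made from countable sets, using a fixed enumeration, and so are measurable.

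We need a penalized form of the minimum distance estimate of Yatracos (1985) and Devroye and Lugosi (2001). Penalties were added to that method by Biau and Devroye (2005), and the pairwise form below is in the spirit of Goldenshluger and Lepski (2011).

Let $(g_\theta)$ be a countable family of integrable functions, which we identify with measures, and let $q(\theta)\ge0$ be penalties. Suppose that each pair has a seminorm $\|\cdot\|_{\theta\theta'}=\|\cdot\|_{\theta'\theta}$ on finite signed measures, bounded by the total variation norm, and that for some $s\ge0$,
$$\|g_\theta-g_{\theta'}\|\le\|g_\theta-g_{\theta'}\|_{\theta\theta'}+s\quad\text{for all }\theta,\theta'.\tag{4}$$
Given a probability measure $\nu$, set
$$\Delta(\theta)=\sup_{\theta'}\big(\|g_\theta-\nu\|_{\theta\theta'}-q(\theta')\big),$$
and let $\hat\theta$ minimize the nonnegative function $\Delta+q$ to within $1/n$.

**Lemma 1.** *Let $Z=\sup_{\theta,\theta'}\big(\|\nu-\mu\|_{\theta\theta'}-q(\theta)-q(\theta')\big)_+$. For every $\theta$,*
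$$\|g_{\hat\theta}-f\|\le3\|g_\theta-f\|+4q(\theta)+2Z+s+1/n.$$

PROOF. By (4) and the triangle inequality through $\nu$,
$$\|g_{\hat\theta}-g_\theta\|-s\le\Delta(\hat\theta)+q(\theta)+\Delta(\theta)+q(\hat\theta)\le2\Delta(\theta)+2q(\theta)+1/n.$$
Also, $\Delta(\theta)\le\|g_\theta-f\|+q(\theta)+Z$. Now add $\|g_\theta-f\|$. □

The next lemma collects what we need to know about fixed bin widths. Put
$$W_n(h)=\sum_{c\in\mathcal P_h}\min\Big(\mu(c),\sqrt{\mu(c)/n}\Big).$$

**Lemma 2.** *For all $f$, $n$ and $h$:*

*(i) $\|P_h\mu-f\|\le R_n(h)$ and $W_n(h)\le4R_n(h)+n^{-1/2}$.*

*(ii) $R_{n-m}(h)\le\frac{n+m}{n-m}R_n(h)$ for $0\le m<n$.*

*(iii) If $n\ge25$ and $R_n(h)\le1/16$, then $h_j\le C_f$ and $1/h_j\le C_f(1+nR_n(h)^2)$ for every $j$.*

PROOF. (i) The first claim is Jensen's inequality. Let $Y$ be a centered binomial $(n,p)$ variable with $p\le1/2$ and variance $\sigma^2$. Since $\mathbf EY^4\le3\sigma^4+\sigma^2$, Hölder's inequality gives
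$$\mathbf E|Y|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}\ge\frac14\min(np,\sqrt{np}).$$
Now use $\|f_{n,h}-f\|\ge\sum_c|\mu_n(c)-\mu(c)|$. At most one cell has mass above $1/2$, and it contributes at most $n^{-1/2}$ to $W_n(h)$.

(ii) The functions $\zeta_i=u_{c_h(X_i)}-f$ are i.i.d. with mean $\bar\zeta=P_h\mu-f$. By Jensen's inequality,
$$(n-m)R_{n-m}(h)\le\mathbf E\Big\|\sum_{i\le n-m}\zeta_i+m\bar\zeta\Big\|+m\|\bar\zeta\|\le(n+m)R_n(h).$$

(iii) Choose $M$ with $\mu([-M,M]^d)\ge3/4$. The $j$-th marginal of $f_{n,h}$ is at most $1/h_j$, so $\|f_{n,h}-f\|\ge3/4-2M/h_j$. Hence $h_j\le8M$.

Next choose $a$ with $\int\min(f,a)\ge1/2$, and put $v=\prod_jh_j$. The numbers $\int_c\min(f,a)$ are at most $\min(\mu(c),av)$. It follows that $W_n(h)\ge\frac12\min(1,(nav)^{-1/2})$. By (i), $W_n(h)<1/2$, and therefore $1/v\le4a(4\sqrt nR_n(h)+1)^2$. Finally, $1/h_j\le(8M)^{d-1}/v$. □

## §3. A pilot estimate

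A *tree* $T$ is a finite partition of $\mathbf R^d$ obtained by repeatedly cutting one part into its pieces in $\{x_j\le t\}$ and $\{x_j>t\}$, with $t$ rational. Its parts are called leaves. In this section $\theta=(T,g)$, where
$$g=\sum_{V\in T}a_V1_{B_V},$$
the $a_V\ge0$ are rational, and each $B_V\subset V$ is a box with rational or infinite endpoints. The Yatracos sets are $A_{\theta\theta'}=\{g>g'\}$. Define the increasing concave function
$$\chi(x)=\sqrt d\,\min(x,1)+d\log(1+x/d),\qquad x\ge0,$$
and for a finite set $S$ put $\chi_S(T)=\sum_{V\in T}\chi(\#(S\cap V))$.

We bound the shatter coefficient leaf by leaf. Related counts for decision trees are given by Leboeuf, LeBlanc and Marchand (2020). The argument that disposes of the heights $a_V$ is due to Chow (1961).

**Lemma 3.** *For finite $S$ and $\ell\ge0$, the pairs with $\chi_S(T)+\chi_S(T')\le\ell$ produce at most $e^{7\ell}$ different traces $S\cap A_{\theta\theta'}$.*

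PROOF. Assume $S\ne\emptyset$. Delete from $T$ the branches containing no point of $S$, and contract the nodes left with one child. This leaves an ordered binary tree with, say, $K$ leaves. Record its shape, the directions of its cuts, and the number of points in each leaf. There are at most $(4d)^K$ choices of shape and directions. These data determine the partition of $S$, since at each node we know how many of the points with the smallest relevant coordinate go to the left.

For a leaf $V$ with $x$ points, record also the set $S\cap B_V$ and the number $\#(S\cap B_V\cap A_{\theta\theta'})$. The set is determined by its bounding box, and hence by at most $2d$ of its points. So it has at most $\sum_{k\le2d}\binom xk\le(1+x/d)^{4d}$ values. (Bound the sum by $2^x$ if $x\le2d$, and by $(ex/2d)^{2d}$ otherwise.) The number has at most $x+1\le(1+x/d)^d$ values. Make the same record for $T'$.

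The two records determine the trace. Indeed, let $A_1=\{g_1>g_1'\}$ and $A_2=\{g_2>g_2'\}$ have the same records. On $S$, the function $g_1-g_1'$ is a linear combination of indicators of recorded sets. Therefore
$$\sum_{x\in S}(g_1-g_1')(x)\,(1_{A_1}-1_{A_2})(x)=0.$$
All terms are nonnegative, and those with $x\in A_1\setminus A_2$ are positive. Thus $S\cap A_1\subset A_2$, and by symmetry the traces agree.

Give the record of $T$ the weight $e^{-7\chi_S(T)}$. Since
$$4d\sum_{x\ge1}(1+x/d)^{5d}e^{-7\chi(x)}\le4de^{-7\sqrt d}\sum_{x\ge1}(1+x)^{-2}\le\frac12,$$
all records together weigh at most $\sum_{K\ge1}2^{-K}=1$. With product weights, the same holds for pairs of records. Each pair being counted weighs at least $e^{-7\ell}$. □

For a measure $\nu$ put $v_\nu(T)=\sum_{V\in T}\sqrt{d\nu(V)/n}$, and let
$$r(T)=v_{\mu_n}(T)+d\,\#T/n.$$

**Lemma 4.** *There is a random variable $Z_0\ge0$ with $\mathbf EZ_0\le C/\sqrt n$ such that, for all $\theta,\theta'$,*
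$$|\mu_n(A_{\theta\theta'})-\mu(A_{\theta\theta'})|\le C_2\big(r(T)+r(T')\big)+Z_0.$$

PROOF. We adapt the subsampling and chaining arguments of Dudley (1978). Fix the sample $S$, whose points are almost surely distinct. Let $n_V=\#(S\cap V)$, and let $\sum_V$ run over the leaves of $T$ and then over those of $T'$. Let $J$ be the least positive integer with $2^J\ge n$. To each pair attach the nonincreasing positive integers
$$\ell_k=\Big\lceil\sum_V\chi(2^{-k}n_V)\Big\rceil,\qquad0\le k\le J.$$

*Nets.* We claim that for each $k$ and each integer $\ell\ge1$ there is a net of at most $e^{16\ell}$ subsets of $S$ such that the trace of any pair with $\ell_k\le\ell$ differs from a member in at most $18\ell2^k$ points. For $k=0$ take the traces themselves, by Lemma 3. For $k=J$ take $\{\emptyset\}$.

For the other $k$, suppose that $M=\lfloor e^{16\ell}\rfloor$ such traces differ pairwise in more than $18\ell2^k$ points. Form $S'$ by keeping each point of $S$ independently with probability $2^{-k}$. Two given traces agree on $S'$ with probability at most $e^{-18\ell}$. By concavity and Markov's inequality, the pair behind a given trace has $\chi_{S'}(T)+\chi_{S'}(T')\le2\ell$ with probability at least $1/2$. With probability at least $1/2-e^{-2}>1/3$, this bound holds and the trace also differs on $S'$ from all the others. Lemma 3 then gives $M/3\le e^{14\ell}$, which is false. So a maximal separated family serves as the net.

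*Chaining.* Let $\sigma_1,\dots,\sigma_n$ be independent random signs. If $\mathcal Y\subset\mathbf R^n$ is a finite set of vectors of Euclidean length at most $s$, integrating Hoeffding's inequality gives
$$\mathbf E\Big(\max_{y\in\mathcal Y}|\langle\sigma,y\rangle|-t\Big)_+\le3s\,\#\mathcal Y\,e^{-t^2/(2s^2)},\qquad t\ge0.\tag{5}$$
Given a pair, let $I_k$ approximate its trace in the net indexed by $(k,\ell_k)$, with $I_0$ the trace itself and $I_J=\emptyset$. If $\ell_k=\ell$, the vector $1_{I_k}-1_{I_{k+1}}$ has squared length at most $54\ell2^k$, and it has at most $\ell e^{32\ell}\le e^{33\ell}$ possible values. With $t=61\ell2^{k/2}$, the right side of (5) is at most $3\sqrt{54\ell2^k}\,e^{-\ell}$. The sum of these bounds over $k<J$ and $\ell\ge1$ is at most $C\sqrt n$.

It remains to add up the thresholds along a chain. We have
$$\frac{\chi(x)}{\sqrt x}=\sqrt d\left(\min(x^{1/2},x^{-1/2})+\frac{\log(1+x/d)}{\sqrt{x/d}}\right),$$
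and the sum of this expression over any geometric progression of ratio 2 is at most $C\sqrt d$. Hence
$$61\sum_{k<J}\ell_k2^{k/2}\le C\sqrt n+C\sum_V\sqrt{dn_V}\le C_0\sum_V\sqrt{dn_V}.$$
Write $A=A_{\theta\theta'}$ and $\bar v_\nu=v_\nu(T)+v_\nu(T')$. We have shown that
$$\mathbf E\sup_{\theta,\theta'}\Big(\Big|\frac1n\sum_i\sigma_i1_A(X_i)\Big|-C_0\bar v_{\mu_n}\Big)_+\le\frac C{\sqrt n}.\tag{6}$$

*Symmetrization.* Put $C_1=2C_0$ and
$$Z_1=\sup_{\theta,\theta'}\big(|\mu_n(A)-\mu(A)|-C_1(\bar v_{\mu_n}+\bar v_\mu)\big)_+.$$
Let $\mu_n'$ be the empirical measure of an independent sample $X_1',\dots,X_n'$. Given $\mu_n$, the expectation of $\bar v_{\mu_n+\mu_n'}$ is at most $\bar v_{\mu_n}+\bar v_\mu$. By Jensen's inequality,
$$\mathbf EZ_1\le\mathbf E\sup_{\theta,\theta'}\big(|\mu_n(A)-\mu_n'(A)|-C_1\bar v_{\mu_n+\mu_n'}\big)_+.$$
The quantity $\bar v_{\mu_n+\mu_n'}$ is unchanged when $X_i$ and $X_i'$ are exchanged, and it is at least $(\bar v_{\mu_n}+\bar v_{\mu_n'})/2$. We may thus insert random signs and apply (6) to each sample. This gives $\mathbf EZ_1\le C/\sqrt n$.

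*Removing $\mu$ from the penalty.* Fix $T$, and put $v=v_{\mu_n}(T)+v_\mu(T)$ and $D=\sum_{V\in T}|\mu_n(V)-\mu(V)|$. Any union of leaves is a Yatracos set with $T'=T$ and $g'=0$. Hence $D\le4C_1v+2Z_1$. By the Cauchy–Schwarz inequality,
$$v\le2v_{\mu_n}(T)+\sqrt{\frac{d\,\#T}nD}\le2v_{\mu_n}(T)+\frac{2C_1d\,\#T}n+\frac D{8C_1}.$$
Together these give $v\le Cr(T)+Z_1/(2C_1)$. The lemma follows with $Z_0=2Z_1$. □

**Lemma 5.** *There is a data-based rational vector $\tilde H$ such that, for all $n$ and $f$,*
$$\mathbf E\|f_{n,\tilde H}-f\|\le C\sqrt d\,\big(R_n+n^{-1/2}\big).$$

PROOF. Apply Lemma 1 to those $\theta=(T,g)$ with $g$ integrable, taking $\nu=\mu_n$, $s=0$, $q(\theta)=2C_2r(T)$ and $\|\kappa\|_{\theta\theta'}=|\kappa(A_{\theta\theta'})|+|\kappa(A_{\theta'\theta})|$. By Lemma 4, the selected function $\tilde f$ satisfies, for each fixed $(T,g)$,
$$\mathbf E\|\tilde f-f\|\le3\|g-f\|+C\,\mathbf Er(T)+C/\sqrt n.\tag{7}$$
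Let $\tilde H$ minimize $\|f_{n,h}-\tilde f\|$ over rational $h$ to within $1/n$. For every rational $h$,
$$\mathbf E\|f_{n,\tilde H}-f\|\le R_n(h)+2\,\mathbf E\|\tilde f-f\|+1/n.\tag{8}$$

Fix such an $h$, and call a cell heavy if its mass exceeds $d/n$. Let $K$ be the number of heavy cells, let $w$ be the sum of $\sqrt{d\mu(c)/n}$ over them, and let $\delta$ be the total mass of the other cells. Then
$$dK/n\le w,\qquad w+\delta\le\sqrt d\,W_n(h)\le\sqrt d\,\big(4R_n(h)+n^{-1/2}\big).\tag{9}$$
If $K=0$, then $\delta=1$, and (9) gives the claimed bound with $R_n(h)$ in place of $R_n$, since the error is at most 2.

Otherwise, note that two distinct cells are separated by a grid hyperplane, which splits no cell. By induction there is a tree $T$ with $K$ leaves, each containing one heavy cell. Let $g$ be $P_h\mu$ restricted to the heavy cells, with its heights rounded to rationals so that $\|g-f\|\le R_n(h)+\delta+1/n$. By the Jensen and Cauchy–Schwarz inequalities,
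$$\mathbf Er(T)\le w+\sqrt{dK\delta/n}+dK/n\le3(w+\delta).$$
Combine (7), (8) and (9), and take the infimum over $h$. □

## §4. Local covering numbers

The logarithm in (1) comes from counting all the ways in which the data can fall into bins. Near a given histogram, far fewer cases matter. The reason is that a histogram has a sizeable jump somewhere, and the position of the jump pins down the bin width. The use of local covering numbers goes back to Le Cam (1973) and Birgé (1983). What matters in the next lemma is that the count does not depend on $\eta$.

**Lemma 6.** *Let $L\ge4$ be an integer, let $Q=[-L,L]^d$, and let $\nu$ be a probability measure with $\nu(Q)\ge1/2$. Suppose that $\eta>0$ and $\Theta\subset[1/L,L]^d$ satisfy*
$$\|P_h\nu-P_{h'}\nu\|\le2L\eta\quad\text{for all }h,h'\in\Theta.$$
*Then $\Theta$ can be divided into at most $(CdL^{19})^d$ classes, within each of which*
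$$\int_Q|P_h\nu-P_{h'}\nu|\le\eta/L.$$

PROOF. Put $K=2L^2+1$ and $\rho=2L\eta$. Let $F_j$ be the distribution function of the $j$-th marginal of $\nu$, and define
$$\Gamma_j(s)=s+\sum_{k=1}^K\big(F_j(ks)-F_j(-ks)\big),\qquad s>0.$$
By monotonicity,
$$|\Gamma_j(t)-\Gamma_j(s)|=|t-s|+\sum_{|k|\le K}|F_j(kt)-F_j(ks)|.\tag{10}$$
We compare these increments with $L_1$ distances, in both directions.

First, for $h,h'\in\Theta$,
$$\int_Q|P_h\nu-P_{h'}\nu|\le2KL\sum_j|\Gamma_j(h_j)-\Gamma_j(h_j')|.\tag{11}$$
To see this, bound the left side by the $\nu$-integral of $\int_Q|u_{c_h(x)}-u_{c_{h'}(x)}|$. A point $x$ contributes only if one of its two cells meets $Q$. The bin numbers of such a cell are among the $K$ integers $-L^2-1,\dots,L^2-1$. If the two cells have the same bin numbers, (3) bounds the contribution by $2KL\sum_j|h_j-h_j'|$. Otherwise the contribution is at most 2, and some $x_j$ lies in the half-open interval between $kh_j$ and $kh_j'$ for some $|k|\le K$. Such points have mass at most $\sum_j\sum_{|k|\le K}|F_j(kh_j)-F_j(kh_j')|$. Thus (11) follows from (10).

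Conversely, let $s=h_j$ and $t=h_j'$ for some $h,h'\in\Theta$. We claim that
$$|t-s|\le\frac1{20KL}\quad\text{implies}\quad|\Gamma_j(t)-\Gamma_j(s)|\le CL^{11}\eta.\tag{12}$$
The $j$-th marginals $\gamma_s,\gamma_t$ of $P_h\nu,P_{h'}\nu$ are the univariate histograms of $F_j$ with widths $s,t$, and $\|\gamma_s-\gamma_t\|\le\rho$.

Some bin of $\gamma_s$ that meets $[-L,L]$ has mass at least $1/(2K)$. Moving from it away from the origin, one of the next $4K$ bins has mass at most $1/(4K)$. So two adjacent bins differ in mass by at least $1/(16K^2)$. In other words, $\gamma_s$ jumps by at least $1/(16K^2L)$ at a point $k_0s$ with $1\le|k_0|\le5K$.

Put $a=|k_0||t-s|\le1/(4L)$. The interval $(k_0s-a,k_0s+a)$ has $k_0t$ as an endpoint and has length less than $t$. Hence $\gamma_t$ is constant on it, while $\gamma_s$ is constant on each half. It follows that $\rho\ge a/(16K^2L)$, and so
$$|t-s|\le16K^2L\rho.$$
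Moreover, $F_j(ks)=\int_{-\infty}^{ks}\gamma_s$, and likewise for $t$. Since $\gamma_t\le L$,
$$|F_j(kt)-F_j(ks)|\le\rho+KL|t-s|\qquad(|k|\le K).$$
Substituting in (10) gives the bound $CK^4L^2\rho$, which proves (12).

Now divide $[1/L,L]$ into at most $20KL^2$ intervals of length at most $1/(20KL)$. By (12), the $j$-th coordinates of $\Theta$ in one interval can be split into at most $CdL^{15}$ groups, on each of which $\Gamma_j$ varies by at most $\eta/(2dKL^2)$. This makes at most $CdL^{19}$ groups per coordinate. Take products of groups and apply (11). □

## §5. The selected histogram

Fix $0<\epsilon\le1$ and $n\ge8/\epsilon$. Put $m=\lfloor\epsilon n/8\rfloor$, so that $m\ge\epsilon n/16$, and put $N=n-m$ and $\eta=m^{-1/2}$. Let $\nu$ be the empirical measure of the first $N$ observations and $\nu'$ that of the last $m$. Write $g_h=P_h\nu=f_{N,h}$. Let $\tilde H$ be the pilot of Lemma 5, computed from the first $N$ observations.

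For $i\ge1$ let $L_i=2^{2^i}$ and $Q_i=[-L_i,L_i]^d$. The shells $E_j=Q_j\setminus Q_{j-1}$, $j\ge2$, have the masses $p_j$ defined in §1. Set $\Theta_i=\{\tilde H\}$ if $i=0$ or if $\nu(Q_i)<1/2$. Otherwise set
$$\Theta_i=\{\tilde H\}\cup\big\{\text{rational }h\in[1/L_i,L_i]^d:\ \|g_h-g_{\tilde H}\|\le L_i\eta\big\}.$$
These sets increase with $i$.

Let $\mathcal N_i$ be a smallest subset of $\Theta_i$ such that every $g_h$, $h\in\Theta_i$, is within $\eta/L_i$ in $L_1(Q_i)$ of some $g_{h'}$, $h'\in\mathcal N_i$. Define
$$\Phi_i=\{\operatorname{sign}(g_h-g_{h'}):h,h'\in\mathcal N_i\}.$$
By Lemma 6,
$$\log(2\,\#\Phi_i)\le Cd^22^i.\tag{13}$$
Introduce the seminorms $\|\kappa\|_{(0)}=0$ and
$$\|\kappa\|_{(i)}=\max_{\phi\in\Phi_i}\Big|\int_{Q_i}\phi\,d\kappa\Big|+\sum_{j>i}\max_{\phi\in\Phi_j}\Big|\int_{E_j}\phi\,d\kappa\Big|,\qquad i\ge1.$$
They are bounded by the total variation norm, and they do not depend on $\nu'$.

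For the penalties, put
$$\beta_j=\frac{d^22^j}m,\qquad w_j(p)=\min\big(p,\sqrt{\beta_jp}\big),\qquad\hat\tau=\sum_{j\ge2}w_j(\nu(E_j)).$$
Set $q_0=0$ and $q_i=(C_3+1)\sqrt{\beta_i}+2C_3\hat\tau$ for $i\ge1$, where $C_3$ is the constant in (16) below.

Finally, apply the method of §2, with the measure $\nu'$, to the indices $\theta=(i,h)$, $i\ge0$, $h\in\Theta_i$. We take $g_\theta=g_h$, $q(\theta)=q_i$ and $\|\cdot\|_{\theta\theta'}=\|\cdot\|_{(\max(i,i'))}$. If $H$ is the selected vector of widths, our estimate is the regular histogram $\psi_n=f_{n-m,H}$.

**Theorem 1.** *For every $d\ge1$, every density $f$, every $0<\epsilon\le1$ and every $n\ge8/\epsilon$,*
$$\mathbf E\|\psi_n-f\|\le(3+\epsilon)R_n+\frac{Cd}{\sqrt\epsilon}\,\tau_n+\frac{C_f}{\sqrt n}.\tag{14}$$
*The same estimate satisfies*
$$\mathbf E\|\psi_n-f\|\le C\sqrt d\,\Big(R_n+\frac1{\sqrt{\epsilon n}}\Big).\tag{15}$$
*Here $C$ is absolute, and $C_f$ depends only on $f$, $d$ and $\epsilon$.*

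PROOF. We first check (4). Let $h,h'\in\Theta_i$ with $i\ge1$, let $j\ge i$, and let $E\subset Q_j$. Approximate $g_h$ and $g_{h'}$ using $\mathcal N_j$, and let $\phi\in\Phi_j$ be the sign of the difference of the approximants. Then
$$\int_E|g_h-g_{h'}|\le\int_E\phi\,(g_h-g_{h'})+4\eta/L_j.$$
Add this over $Q_i$ and the shells $E_j$, $j>i$. Since $\sum_j1/L_j<1/2$, (4) holds with $s=2\eta$. The case $i=0$ is trivial.

Next we bound the variable $Z$ of Lemma 1, which is at most $\sup_{i\ge1}(\|\nu'-\mu\|_{(i)}-q_i)_+$. Condition on the first $N$ observations, and write $\mathbf E'$ for the conditional expectation. For a set $E$ of mass $p$, symmetrization, the maximal inequality for finitely many subgaussian variables, and (13) give
$$\mathbf E'\max_{\phi\in\Phi_j}\Big|\int_E\phi\,d(\nu'-\mu)\Big|\le\min\left(2p,\sqrt{\frac{8p\log(2\,\#\Phi_j)}m}\right)\le C_3w_j(p).\tag{16}$$
Thus $\mathbf E'\|\nu'-\mu\|_{(i)}\le C_3(\sqrt{\beta_i}+\tau)$, where
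$$\tau=\sum_{j\ge2}w_j(p_j)\le4d\,\tau_n/\sqrt\epsilon.$$
Changing one of the last $m$ observations changes $\|\nu'-\mu\|_{(i)}$ by at most $2/m$. By the bounded difference inequality (McDiarmid, 1989), it exceeds its conditional mean by more than $x$ with probability at most $e^{-mx^2/2}$. Integrating from $x=\sqrt{\beta_i}$ and summing over $i$, we obtain
$$\mathbf EZ\le\sqrt{\frac\pi{2m}}\sum_{i\ge1}e^{-2^{i-1}}+C_3\,\mathbf E(\tau-2\hat\tau)_+.$$

For the last term, note that $w_j(p)=p$ when $2^j\ge m$. Merge all those shells into one set, so that at most $1+\log_2m$ sets remain. A set of mass $p>0$ contributes positively to $\tau-2\hat\tau$ only if its $\nu$-mass is below $p/2$. By Chebyshev's inequality this has probability at most $4/(Np)$, and the contribution is at most $p$. Hence $\mathbf E(\tau-2\hat\tau)_+\le4(1+\log_2m)/N\le C\eta$.

Lemma 1 now shows that, simultaneously for all $i\ge0$ and $h\in\Theta_i$,
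$$\|\psi_n-f\|\le3\|g_h-f\|+4q_i+Z',\qquad Z'\ge0,\quad\mathbf EZ'\le C/\sqrt m.\tag{17}$$
Take $i=0$ and $h=\tilde H$. Lemma 5 and Lemma 2(ii) give (15).

To prove (14) we may assume that $n$ is large, since finitely many values of $n$ can be absorbed in $C_f$. Choose a nonrandom rational $h$ with $R_n(h)\le R_n+1/n$. Histograms with $\max_jh_j\to0$ and $n\prod_jh_j\to\infty$ have risk tending to zero for every density (Devroye and Györfi, 1985). So $R_n\to0$, and Lemma 2(iii) applies to $h$.

Choose $M$ with $\mu([-M,M]^d)\ge3/4$. The event $G=\{\nu([-M,M]^d)\ge1/2\}$ has probability at least $1-4/N$. Put
$$U=4+M+\sum_j(h_j+1/h_j)+\sqrt m\,\|g_h-g_{\tilde H}\|.$$
Lemmas 2 and 5 give $\mathbf EU\le C_f(1+nR_n^2)$. Let $i$ be the least index with $L_i\ge U$. Then $L_i\le U^2$, so $2^i\le2\log_2U$. On $G$ we have $h\in\Theta_i$.

Use (17) on $G$ and the bound 2 on its complement. By concavity, $\mathbf E\hat\tau\le\tau$ and $\mathbf E\sqrt{\log U}\le\sqrt{\log\mathbf EU}$. Therefore
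$$\mathbf E\|\psi_n-f\|\le3R_N(h)+C\tau+C_f\sqrt{\frac{\log(2+nR_n^2)}n}.$$
By Lemma 2(ii), $3R_N(h)\le(3+6\epsilon/7)(R_n+1/n)$. Finally, $C_f\sqrt{\log(2+x^2)}-\epsilon x/7$ is bounded above for $x\ge0$. Taking $x=\sqrt nR_n$ gives (14). □

By (15), the rule is $L_1$-optimal on the class of all densities. Inequality (14) yields the table in §1.

**Corollary 1.** *Let $D_n=\big(\mathbf E\|\psi_n-f\|-(3+\epsilon)R_n\big)_+$.*

*(a) If $\mathbf E(\log^+|X|)^\alpha<\infty$ for some $\alpha>1$, then $D_n=O(n^{-1/2})$. If, in addition, there is no $h$ with $f=P_h\mu$ almost everywhere, then*
$$\limsup_{n\to\infty}\frac{\mathbf E\|\psi_n-f\|}{R_n}\le3+\epsilon.$$

*(b) If $\mathbf E\log^+|X|<\infty$, then $D_n=o(\sqrt{\log n/n})$.*

*(c) If $\mathbf P\{\log|X|>t\}=O(t^{-\alpha})$ with $0<\alpha<1$, then $D_n=O(n^{-\alpha/(1+\alpha)})$.*

PROOF. (a) We have $p_j=O(2^{-\alpha j})$, so $\sum_j\sqrt{2^jp_j}<\infty$. For the second claim it suffices to show that $\sqrt nR_n\to\infty$. If not, Lemma 2(iii) confines nearly optimal widths to a compact subset of $(0,\infty)^d$ along a subsequence. By Lemma 2(i) and continuity, any limit point $h$ satisfies $f=P_h\mu$.

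(b) Now $\sum_j2^jp_j<\infty$. The terms of $\tau_n$ with $2^j>n$ sum to $O(1/n)$. For fixed $j_0$, those with $j\le j_0$ sum to $O(n^{-1/2})$. By the Cauchy–Schwarz inequality, the rest sum to at most $\big(n^{-1}\log_2n\sum_{j>j_0}2^jp_j\big)^{1/2}$. Let $j_0\to\infty$.

(c) Splitting the sum at $2^j=t$ gives $\tau_n=O(\sqrt{t^{1-\alpha}/n}+t^{-\alpha})$. Take $t=n^{1/(1+\alpha)}$. □

## §6. Heavy-tailed distributions

A regular grid has only $d$ parameters. However, its offsets at the points $b,b^2,b^3,\dots$ are governed by successive base-$b$ digits of the numbers $1/h_j$. The same mechanism gives the sets $\{x:\sin\omega x>0\}$ infinite VC dimension (see Vapnik, 1995). We use it to make one grid fit many nearly independent cubes. The best histogram has only one mass to estimate for each cube, while a data-based estimate must also find $d$ offsets.

**Theorem 2.** *Let $d\ge64$ and $0<\alpha<1$, and let $(\hat f_n)$ be any sequence of density estimates. There are a bounded density $f$ with $\mathbf P\{\log|X|>t\}=O(t^{-\alpha})$ and a constant $c>0$ such that, for infinitely many $n$,*
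$$\mathbf E\|\hat f_n-f\|\ge\frac{\sqrt d}2R_n+c\,n^{-\alpha/(1+\alpha)}.$$

PROOF. *The densities.* Let $b\ge d$ be an integer, to be chosen depending on $d$ only. For an array $\xi$ of digits $\xi_{kj}\in\{0,\dots,b-1\}$, $k\ge1$, $1\le j\le d$, define
$$\frac1{h_j}=1+\sum_{k\ge1}\xi_{kj}b^{-k-1},\qquad t_{kj}=\sum_{l\ge k}\xi_{lj}b^{k-l-1}\in[0,1].$$
Then $1-1/b\le h_j\le1$, and $b^k/h_j-t_{kj}$ is an integer. Hence
$$c_k(\xi)=\prod_{j=1}^d\big(b^k-t_{kj}h_j,\ b^k+(1-t_{kj})h_j\big]$$
is a cell of $\mathcal P_h$. It lies in $G_k=(b^k-1,b^k+1]^d$, and the sets $G_k$ are disjoint.

Let $K_1=2$ and $K_{r+1}=2^{K_r}$. Block $r$ consists of the indices $K_r<k\le2K_r$. Give it a mass $M_r$ proportional to $K_r^{-\alpha}$, with $\sum_rM_r=1$. Put $\pi_k=M_r/K_r$ in block $r$, put $\pi_k=0$ outside the blocks, and set
$$f_\xi=\sum_k\pi_ku_{c_k(\xi)}.$$
This density is bounded by $(1+1/b)^d\le e$. It has the required tail, because $\sum_{l\ge k}\pi_l=O(k^{-\alpha})$. We consider the sample sizes $n_r=\lfloor0.6\,dK_r/M_r\rfloor$. Note that $M_r$ is of exact order $n_r^{-\alpha/(1+\alpha)}$.

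*The best histogram.* The density $f_\xi$ is constant on the cells of $\mathcal P_h$, so
$$R_{n_r}\le\sum_k\min\big(2\pi_k,\sqrt{\pi_k/n_r}\big).$$
The blocks before $r$ contribute at most $\sqrt{2K_{r-1}/n_r}$, which is $o(M_r)$ since $\alpha<1$. The later blocks contribute $O(M_{r+1})=o(M_r)$. Block $r$ contributes at most $(1+o(1))M_r/\sqrt{0.6\,d}$. Thus, for all $\xi$ and all large $r$,
$$\frac{\sqrt d}2R_{n_r}\le0.646\,M_r.\tag{18}$$

*Isolating one cube.* Let the digits be independent and uniform. For $k$ in block $r$ and a density $g$, define
$$\rho_k(g)=\mathbf E_g\min\Big(2,\frac1{\pi_k}\int_{G_k}|\hat f_{n_r}-g|\Big),$$
where the sample is drawn from $g$. Let $\xi^0$ be $\xi$ with row $k$ replaced by zeros. Let $s_j=(\xi_{kj}+U_j)/b$, with new independent uniform variables $U_j$ on $[0,1]$. Then $s$ is uniform on $[0,1]^d$ and independent of $\xi^0$. Put
$$B(s)=\prod_j(b^k-s_j,\ b^k+1-s_j],\qquad f^\circ=\pi_ku_{B(s)}+\sum_{l\ne k}\pi_lu_{c_l(\xi^0)}.$$

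Passing from $\xi$ to $\xi^0$ changes $h_j$ by at most $b^{-k}$. It changes $t_{lj}$ by at most $b^{l-k}$ if $l<k$, and not at all if $l>k$. Also, $|s_j-t_{kj}|\le1/b$ and $|h_j-1|\le1/b$. By (3), for all large $r$,
$$\|f_\xi-f^\circ\|\le Cd\big(\pi_k/b+b^{2K_{r-1}-K_r}\big)\le Cd\,\pi_k/b.$$
Accounting for the change in both the loss and the law of the sample,
$$|\rho_k(f_\xi)-\rho_k(f^\circ)|\le(1/\pi_k+n_r)\|f_\xi-f^\circ\|\le Cd^2/b.\tag{19}$$
Fix $b$ so that the right side is at most $0.001$.

*Locating the cube.* Draw the sample from $f^\circ$, and let $N$ now denote the number of points in $G_k$. This number is independent of $s$, and $\mathbf EN\le0.6\,d$. Given $\xi^0$ and the data, $s$ is uniform on the set of values in $[0,1]^d$ for which $B(s)$ contains these $N$ points. So its coordinates are conditionally independent and uniform on intervals. The length $\Lambda_j$ of the $j$-th interval is one minus the range of $N+1$ numbers, namely $b^k$ and the $j$-th coordinates of the $N$ points.

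Measured from the left endpoint $b^k-s_j$, these numbers are independent and uniform on $[0,1]$ given $N$, and they are independent for different $j$. Hence, given $N$, the $\Lambda_j$ are independent with mean $2/(N+2)$.

Let $s'$ be a conditionally independent copy of $s$, given $\xi^0$ and the data. The conditional mean of $|s_j-s_j'|$ is $\Lambda_j/3$, and $\lambda(B(s)\cap B(s'))=\prod_j(1-|s_j-s_j'|)$. Using $(1-x)^d\le e^{-dx}\le1/(edx)$, we get
$$\mathbf E\,\lambda(B(s)\cap B(s'))=\mathbf E\Big(1-\frac2{3(N+2)}\Big)^d\le\frac{3(0.6\,d+2)}{2ed}\le0.3484,$$
since $d\ge64$.

By the triangle inequality, the truncated losses at $s$ and at $s'$ add up to at least
$$\|u_{B(s)}-u_{B(s')}\|=2-2\lambda(B(s)\cap B(s')).$$
They have the same expectation. Hence $\mathbf E\rho_k(f^\circ)\ge0.6516$, and by (19), $\mathbf E\rho_k(f_\xi)\ge0.6506$.

*A single density.* Let $\bar\rho_r(\xi)\in[0,2]$ be the average of $\rho_k(f_\xi)$ over block $r$. By Fatou's lemma applied to $2-\bar\rho_r$, we have $\mathbf E\limsup_r\bar\rho_r(\xi)\ge0.6506$. So there is one array $\xi$ for which, for infinitely many $r$,
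$$\mathbf E\|\hat f_{n_r}-f_\xi\|\ge M_r\,\bar\rho_r(\xi)\ge0.65\,M_r.$$
Together with (18), this proves the theorem. □

For $d\ge64$ we have $\sqrt d/2\ge3+\epsilon$. So the rate in Corollary 1(c) cannot be improved, and neither can the order $\sqrt d$ of the leading constant in (15). The density in Theorem 2 has finite logarithmic moments of all orders below $\alpha$, and $\alpha<1$ is arbitrary. Combining this with Corollary 1(b) gives the exact threshold.

**Corollary 2.** *Let $d\ge64$, $0<\epsilon\le1$ and $\alpha>0$. There is an estimate satisfying (1) for every density with $\mathbf E(\log^+|X|)^\alpha<\infty$ if and only if $\alpha\ge1$.*

We have not optimized the number 64, and we make no claim about the computing time of the rule. Whether (1), with its constant $3+\epsilon$, holds for all densities in small dimensions, and in particular on the line, is not decided here.

## §7. References

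Y. Baraud and L. Birgé, "Estimating the intensity of a random measure by histogram type estimators," *Probability Theory and Related Fields*, vol. 143, pp. 239–284, 2009.

A. Berlinet, G. Biau, and L. Rouvière, "Parameter selection in modified histogram estimates," *Statistics*, vol. 39, pp. 91–105, 2005.

G. Biau and L. Devroye, "Density estimation by the penalized combinatorial method," *Journal of Multivariate Analysis*, vol. 94, pp. 196–208, 2005.

L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 65, pp. 181–237, 1983.

O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," *Conference on Learning Theory*, 2019. arXiv:1902.05876.

S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun, "Near-optimal density estimation in near-linear time using variable-width histograms," *Advances in Neural Information Processing Systems*, 2014. arXiv:1411.0169.

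C. K. Chow, "On the characterization of threshold functions," *Symposium on Switching Circuit Theory and Logical Design*, pp. 34–38, 1961.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York, 1985.

L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye and G. Lugosi, "Bin width selection in multivariate histograms by the combinatorial method," *Test*, vol. 13, pp. 129–145, 2004.

I. Diakonikolas, J. Li, and L. Schmidt, "Fast and sample near-optimal algorithms for learning multidimensional histograms," *Conference on Learning Theory*, 2018. arXiv:1802.08513.

R. M. Dudley, "Central limit theorems for empirical measures," *Annals of Probability*, vol. 6, pp. 899–929, 1978.

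A. Goldenshluger and O. Lepski, "Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality," *Annals of Statistics*, vol. 39, pp. 1608–1632, 2011.

Y. Hao, A. Jain, A. Orlitsky, and V. Ravindrakumar, "TURF: a two-factor, universal, robust, fast distribution learning algorithm," *International Conference on Machine Learning*, 2022. arXiv:2202.07172.

J.-S. Leboeuf, F. LeBlanc, and M. Marchand, "Decision trees as partitioning machines to characterize their generalization properties," *Advances in Neural Information Processing Systems*, 2020. arXiv:2010.07374.

L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Annals of Statistics*, vol. 1, pp. 38–53, 1973.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

R. Sainudiin and G. Teng, "Minimum distance histograms with universal performance guarantees," *Japanese Journal of Statistics and Data Science*, vol. 2, pp. 507–527, 2019.

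V. N. Vapnik, *The Nature of Statistical Learning Theory*, Springer-Verlag, New York, 1995.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
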